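# Rounding Long Chains in Kidney Exchange: A Sublinear Approximation and a Polynomial Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kidney exchange is cleared by selecting disjoint cycles of at most $K$ nodes and chains of at most $L$ nodes. Branch-and-price algorithms for this problem rely on the linear relaxation of the cycle formulation. The known worst-case guarantees for this relaxation, and for approximation algorithms, come from set packing and are linear in $L$. We show that, for the number of transplants and fixed $K$, the integrality gap is polynomial but sublinear in $L$. Every fractional solution can be rounded in expected polynomial time with a loss of a factor $K+O(\sqrt L\log L)$. This gives an approximation algorithm with the same ratio and expected running time $2^{O(L)}n^{O(1)}$ on pools of $n$ nodes. The rounding also applies when the value of a chain is a nonnegative, nondecreasing, concave function of its length. Conversely, the gap for the number of transplants is $\Omega(K+(L/\log L)^{1/3})$. With arbitrary patient weights, no bound sublinear in $L$ holds.

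*Keywords:* kidney exchange; long chains; cycle formulation; integrality gap; approximation algorithms

## 1. Introduction

In a barter market, participants pay for the goods they receive with goods of their own. Kidney exchange is such a market for patients whose living donors are incompatible with them. Patient–donor pairs can trade in a cycle, whose transplants must be simultaneous. They can also trade in a chain, which starts with an unspecified (altruistic) donor and can be carried out step by step. Programs therefore combine a small cycle cap $K$ with a chain cap $L$ that may be much larger.

The clearing problem asks for a best collection of disjoint cycles and chains. Abraham et al. (2007) solve it by branch-and-price on the cycle formulation, which has one variable for each cycle and chain. Glorie et al. (2014) set out to extend this approach to long chains, and observe that the optimum is often found at the root of the search tree. Their Bellman–Ford approach prices cycles in polynomial time (see also Plaut et al. 2016a), but pricing chains turned out to be NP-complete (Plaut et al. 2016b). Later work either models chains compactly, with a relaxation that is no tighter (Dickerson et al. 2016), or attacks the hard pricing problem directly (Riascos-Álvarez et al. 2020, Pansart et al. 2022).

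The reason to price long chains is that the resulting bound is expected to be strong. In experiments it is: Pansart et al. (2022) report gaps below 0.5%. To our knowledge, however, the only worst-case guarantees treat a chain as an arbitrary set of nodes. For sets of at most $s$ nodes, the integrality gap is at most $s-1+1/s$ (Füredi et al. 1993, Chan and Lau 2012), and local search achieves a ratio of about $s/2$ (Berman 2000, Neuwohner 2023). This route cannot give a sublinear ratio, because for large $s$ set packing is hard to approximate within $s/(12+\varepsilon)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Lee et al. 2024). Work on approximation that is specific to kidney exchange has concentrated on cycles (Biró et al. 2009, Luo et al. 2016, Maiti and Dey 2021). For the related problem of covering an undirected graph by long paths, the ratio of Gong et al. (2022) is also linear in the path length.

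We ask how much of its strength the cycle formulation keeps as chains become long. Our contributions are the following.

1. We round any fractional solution with a loss of a factor $K+O(\sqrt L\log L)$, respecting both caps. This holds for the number of transplants and, more generally, when the value of a chain is a nonnegative, nondecreasing, concave function of its length.

2. For the number of transplants, we obtain an approximation algorithm with this ratio and expected running time $2^{O(L)}n^{O(1)}$. To our knowledge, it is the first ratio sublinear in $L$ that is achieved in polynomial time for each fixed $L$.

3. We prove that the integrality gap for the number of transplants is $\Omega((L/\log L)^{1/3})$. For fixed $K$, this holds even for half-integral solutions in planar graphs with in- and out-degrees at most two.

4. We deduce that this gap is $\Theta(K)$ whenever $L\le (K/\log K)^2$. Chains may thus be almost quadratically longer than cycles without changing its order.

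Both main results come from the fact that two chains through a common node can swap their continuations. The algorithm repeatedly uses such swaps to turn overlapping chains into a few sets of disjoint chains. If one of these sets covers many patients, we are done. Otherwise the chains have become short, so they cause few conflicts in the next round. The lower bound exploits the cost of swapping: parts of chains can close up into cycles that exceed the cycle cap.

Several of our tools are classical. Sampling from a fractional solution goes back to Raghavan and Thompson (1987), and the swaps are an application of the edge-coloring theorem of König (1916). Garg et al. (1997) obtain integrality gaps for multicommodity flow from paths that cross in the plane, and Baier et al. (2010) do so for length-bounded flow. A related separation between fractional and integral packing is known for directed cycles through prescribed nodes (see Kakimura and Kawarabayashi 2012). Our lower bound has to work in a setting where a chain has no destination, may stop anywhere, and is rewarded for every node it visits.

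The exponents $1/3$ and $1/2$ do not match. The constants are also large, so the results describe growth in $L$ and do not improve the numerical guarantees at the caps used in practice.

Section 2 sets up the model. Section 3 presents the rounding algorithm, Section 4 constructs the worst-case instances, and Section 5 concludes.

## 2. The Exchange Model

### 2.1. Problem Definition

We use the model of Glorie et al. (2014). Logarithms are to base two, and $K,L\ge2$.

**Definition 1.** A *kidney exchange graph* is a loopless directed graph $D=(N,A)$ on $n$ nodes. The set $N$ is partitioned into a set $N_U$ of *unspecified donors*, which have no incoming arcs, and a set $N_S$ of *pairs*.

**Definition 2.** A *cycle* is a simple directed cycle of $D$. A *chain* is a simple directed path $\langle v_0,\dots,v_j\rangle$ with $j\ge0$ and $v_0\in N_U$. For a cycle or chain $c$, we write $|c|$ for its number of nodes and $\|c\|$ for its number of pairs.

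**Definition 3.** The set $C(K,L)$ consists of the cycles with $|c|\le K$ and the chains with $|c|\le L$. An *exchange* is a set of node-disjoint members of $C(K,L)$.

**Definition 4.** A *criterion* assigns a value $w_c\ge0$ to each $c\in C(K,L)$. The value of an exchange $M$ is $w(M)=\sum_{c\in M}w_c$. The criterion is *chain-concave* if $w_c=u(\|c\|)$ for all chains $c$, where $u$ is nonnegative, nondecreasing, and concave on $\{0,\dots,L-1\}$.

A chain-concave criterion may give arbitrary nonnegative values to cycles. The main example is the *number of transplants*, $w_c=|c|$, which is the first criterion of the Dutch program described by Glorie et al. (2014). It counts a final donation from each chain to the waiting list, so $u(j)=j+1$. Omitting that donation gives $u(j)=j$. If transplants succeed independently with probability $p$, as in Dickerson et al. (2019), the expected number of pairs served by a chain is $u(j)=p+\dots+p^j$, which is also concave.

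### 2.2. Linear Programming Relaxation

The relaxation of the cycle formulation is

$$
\max\ w(x)=\sum_{c\in C(K,L)}w_cx_c
\quad\text{s.t.}\quad
\sum_{c\ni v}x_c\le1\ \ \forall v\in N,\qquad x\ge0. \tag{1}
$$

We call its feasible solutions *fractional exchanges*. They are given to an algorithm as lists of their positive entries.

**Definition 5.** The *integrality gap* of an instance is the optimum of (1) divided by the largest value of an exchange, when the latter is positive. We write $\gamma(K,L)$ for its supremum over all graphs when the criterion is the number of transplants.

We will use the following standard bound.

**Lemma 1.** *Let $x$ be a fractional exchange whose support has only members with at most $s$ nodes. For any criterion, an exchange of value at least $w(x)/s$ can be selected from this support in polynomial time.*

**Proof.** Scan the support in order of nonincreasing value, and select each member that is disjoint from those already selected. Every member of the support meets a selected member of at least the same value. By (1), the members meeting a given selected member have total $x$-value at most $s$. □

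## 3. Rounding Approach

We first treat chains of a single length. Let $\ell=2^a\le L-1$ for an integer $a\ge0$. Let $y$ be a fractional exchange supported on chains with exactly $\ell$ pairs, and put $k=\sum_cy_c>0$. Thus $y$ covers $k\ell$ pairs fractionally, and Lemma 1 recovers about $k$ of them. Our aim is to cover $\Omega(k\sqrt\ell/\log\ell)$.

The algorithm may temporarily create chains that exceed the cap. A *packing* is a set $Q$ of disjoint chains of any lengths, and we put

$$\operatorname{val}(Q)=\sum_{c\in Q}\min\{\|c\|,\ell\}.$$

Cutting each chain after its $\ell$th pair turns $Q$ into an exchange that covers $\operatorname{val}(Q)$ pairs.

### 3.1. Sampling

In §§3.1–3.3 we assume $a\ge10$ and $k>1$. Put $b=a+5$. Let $t$ and $q$ be the powers of two that satisfy

$$
\frac{\sqrt\ell}{4b}<t\le\frac{\sqrt\ell}{2b},\qquad \frac{bk}{16}<q\le\frac{bk}{8}. \tag{2}
$$

Both are positive integers, $t$ divides $\ell$, and $4t\le\ell$. We also put

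$$
V=\frac{qt}{4b},\qquad s_0=\frac{4qt}{\ell},\qquad\text{so that}\qquad bV=\frac{s_0\ell}{16}. \tag{3}
$$

**Definition 6.** The *tail* of a chain with at least $t$ pairs is the sequence of its last $t$ nodes.

To draw a *sample*, choose a chain $c=\langle v_0,\dots,v_\ell\rangle$ with probability $y_c/k$, and independently choose $i$ uniformly from $\{1,\dots,\ell/t\}$. The sample is the chain $\langle v_0,\dots,v_{it}\rangle$. Each pair of $c$ belongs to the tail for exactly one value of $i$. Hence, by (1), every node $v$ satisfies

$$
\Pr[v\text{ is on the sample}]\le\frac1k,\qquad
\Pr[v\text{ is in its tail}]\le\frac{t}{k\ell}. \tag{4}
$$

Tails contain only pairs. The algorithm never alters a tail, but it repeatedly changes the route by which a tail is reached.

### 3.2. Uncrossing

**Definition 7.** A *family* $F$ is a multiset of chains, each with at least $t$ pairs. The *load* $\lambda(v)$ of a node is the number of chains of $F$ that contain it. The *volume* of $F$ is

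$$\sum_{c\in F}\|c\|=\sum_{v\in N_S}\lambda(v).$$

The family is *clean* if all loads are at most $b$ and every node in a tail has load one.

**Lemma 2.** *A clean family can be transformed in polynomial time into a clean family that has the same tails and is partitioned into $b$ packings. No load increases.*

**Proof.** Form a bipartite multigraph with two vertices $v^{\rm out}$ and $v^{\rm in}$ for each $v\in N$. It has three kinds of edges:

- a *transplant edge* $v^{\rm out}z^{\rm in}$ for each occurrence of an arc $(v,z)$ in a chain of the family;
- a *return edge* $v^{\rm out}z^{\rm in}$ for each chain, where $v$ is its last node and $z$ is its first;
- $b-\lambda(v)$ *idle edges* $v^{\rm out}v^{\rm in}$ for each node $v$.

A chain through $v$ contributes one edge at $v^{\rm out}$ and one at $v^{\rm in}$, so the multigraph is $b$-regular. By König's theorem, the edges of a $b$-regular bipartite multigraph split into $b$ perfect matchings. These can be found in polynomial time.

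Read one such matching as a set of arcs on $N$. It partitions $N$ into directed cycles, with idle edges forming loops. Discard the cycles that have no return edge, and remove the return edges from the others. What remains is a set of disjoint paths of $D$, each starting at an unspecified donor. This is a packing.

A node $v$ is idle in $b-\lambda(v)$ matchings, so it occurs in at most $\lambda(v)$ of the $b$ packings. Thus no load increases.

The new chains correspond one-to-one to the return edges, each chain being followed by its return edge. If $v$ is in an old tail, it has $b-1$ idle edges. Its only other edge at $v^{\rm in}$ and its only other edge at $v^{\rm out}$ therefore belong to the same matching. It follows that the edge entering a tail, the edges within it, and its return edge all belong to one matching. Each new chain thus has the same tail as the corresponding old chain. Since no load has increased, the new family is clean. □

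### 3.3. Merging

Table 1 gives the algorithm. It places $q$ samples at the leaves of a complete binary tree. The samples below a vertex of the tree form a *group*. For each $s\in\{1,2,4,\dots,q\}$ there are $q/s$ groups of size $s$. All choices after Step 0 follow a fixed deterministic rule, so the output of a group depends only on its own samples.

**Table 1. Rounding Algorithm for Chains of One Length**

| Step | Action |
|---|---|
| Step 0 | Draw $q$ independent samples and place them at the leaves. |
| FOR EACH | group, in order of increasing size $s$, DO |
| Step 1 | If $s=1$, let $F$ consist of the sample. Otherwise, take the outputs of the two halves of the group. Simultaneously delete from each output every chain whose tail meets a chain of the other. Let $F$ consist of the remaining chains. |
| Step 2 | Simultaneously delete from $F$ all chains that contain a node of load greater than $b$. |
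| Step 3 | Transform $F$ by Lemma 2 into packings $Q_1,\dots,Q_b$. If $\operatorname{val}(Q_i)\ge V$ for some $i$, record $Q_i$ and set $F=\varnothing$. |
| Step 4 | If $s>s_0$, delete from $F$ all chains with more than $\ell$ pairs. The output of the group is $F$. |
| END FOR | Return a recorded packing, if there is one. |

**Lemma 3.** *In a group of size $s$, the following statements hold.*

*(i) The family is clean after Step 2 and remains clean.*

*(ii) Throughout, its tails are tails of distinct samples of the group, and the load of a node is at most the number of samples of the group that contain it.*

*(iii) The output has volume at most $\ell\min\{s,s_0\}$.*

**Proof.** We prove (i) and (ii) by induction on $s$. They hold for a single sample. In a larger group, the outputs of both halves are clean, so after Step 1 every node in a tail has load one. After Step 2, all loads are at most $b$. Deletions and Lemma 2 preserve cleanness, create no new tails, and increase no loads.

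By (ii), the volume is at most $s\ell$, which proves (iii) when $s\le s_0$. Suppose that $s>s_0$ and the output is nonempty. Then every $Q_i$ has $\operatorname{val}(Q_i)<V$, and every chain that survives Step 4 is counted in full by $\operatorname{val}$. The volume is therefore less than $bV$, which is at most $s_0\ell$ by (3). □

Part (iii) is the central point. Once a group has more than $s_0$ samples, the bound on its volume stops growing, although the number of samples doubles at each level.

**Lemma 4.** *The algorithm records a packing with probability at least $1/2$.*

**Proof.** We bound the expected total number of chains deleted in each of Steps 1, 2, and 4.

*Step 1.* Consider two groups of size $s$ that are being merged, and condition on the samples of the second. Its output is then fixed and contains at most $\ell\min\{s,s_0\}$ pairs. The samples of the first group are independent of this output. By (4), the tail of each of them meets it with probability at most $(t/k)\min\{s,s_0\}$.

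By Lemma 3(ii), the chains deleted from the first output correspond to distinct samples for which this event occurs. The same argument applies with the groups interchanged. Merging all groups of size $s$ therefore deletes at most $(qt/k)\min\{s,s_0\}$ chains in expectation.

The sizes $s\le s_0$ sum to at most $2s_0$. The number of larger sizes is at most $\log(q/s_0)=\log(\ell/(4t))\le a-2$. By (2) and (3), the expected total is at most

$$
\frac{qt}{k}\,a s_0
=4aq\cdot\frac qk\cdot\frac{t^2}{\ell}
\le4aq\cdot\frac b8\cdot\frac1{4b^2}
\le\frac q8 .
$$

*Step 2.* Fix a group of size $s$, and let $\Lambda(v)$ be the number of its samples that contain $v$. By Lemma 3(ii), the number of deleted chains is at most

$$\sum_{v:\,\Lambda(v)>b}\Lambda(v).$$

This sum counts the ways to choose a sample and a node on it that lies on at least $b$ other samples of the group. A sample has at most $\ell+1$ nodes. By (4) and independence, the expectation of the sum is at most

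$$
s(\ell+1)\binom sb k^{-b}
\le2s\ell\left(\frac{es}{bk}\right)^b
\le2s\ell\left(\frac{s}{2q}\right)^b
\le\frac{s^2}{16q}.
$$

Here we used $bk\ge8q$, $s\le q$, and $2^b=32\ell$. The $q/s$ groups of size $s$ thus contribute at most $s/16$. Summing over $s$ gives at most $q/8$.

*Step 4.* A packing $Q$ with $\operatorname{val}(Q)<V$ has fewer than $V/\ell$ chains with more than $\ell$ pairs. Hence a group loses at most $bV/\ell=s_0/16$ chains in this step. Summing over the group sizes greater than $s_0$ gives at most

$$\sum_{s>s_0}\frac qs\cdot\frac{s_0}{16}\le\frac q8 .$$

The three steps together delete at most $3q/8$ chains in expectation. By Markov's inequality, with probability at least $1/2$ they delete at most $3q/4$.

Suppose that this happens and that nothing has been recorded before Step 3 of the last group. Lemma 2 preserves the number of chains, so at least $q/4$ chains are present at that step. Each has at least $t$ pairs. One of the $b$ packings therefore has $\operatorname{val}(Q_i)\ge qt/(4b)=V$, and it is recorded. □

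### 3.4. The Rounding Theorem

We now drop the assumptions on $a$ and $k$.

**Lemma 5.** *For every $a\ge0$ and $k>0$, one can find in expected polynomial time a packing $Q$ with*

$$\operatorname{val}(Q)\ge\frac{k\sqrt\ell}{256(a+5)}.$$

**Proof.** If $k\le1$, take any one chain in the support of $y$. If $a<10$, Lemma 1 with the values $\|c\|$ gives $\operatorname{val}(Q)\ge k\ell/(\ell+1)\ge k/2$, which suffices.

Otherwise, repeat the algorithm of Table 1 until it records a packing. By Lemma 4, the expected number of runs is at most two. Each run takes polynomial time, because $k\le|N_U|$ and $\ell<n$. By (2) and (3), $V>k\sqrt\ell/(256b)$. □

**Theorem 1.** *Let $w$ be a chain-concave criterion and $x$ a fractional exchange. In expected time polynomial in the size of $D$, $x$, and the values involved, one can find an exchange $M$ with*

$$w(M)\ge\frac{w(x)}{K+1750\sqrt L\,(\log L+5)}.$$

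**Proof.** We divide the support of $x$ into classes and construct one exchange for each. Let $M$ be the best of these exchanges.

The cycles form one class. By Lemma 1, they contribute at most $Kw(M)$ to $w(x)$. The chains without pairs form a second class. They are mutually disjoint, so they contribute at most $w(M)$.

For each $\ell=2^a\le L-1$, the chains with $\ell\le\|c\|<2\ell$ form a further class. Let $k_a$ be their total $x$-value and $z_a$ their contribution to $w(x)$. We ignore empty classes. Because $u$ is concave and $u(0)\ge0$, the ratio $u(j)/j$ is nonincreasing for $j\ge1$. Hence

$$z_a\le2k_a\,u(\ell). \tag{5}$$

Cut the chains of this class after their $\ell$th pair and apply Lemma 5. Then cut the chains of the resulting packing $Q$ in the same way. A chain with $j\le\ell$ pairs has value $u(j)\ge ju(\ell)/\ell$. We therefore obtain an exchange of value at least

$$\frac{u(\ell)}{\ell}\operatorname{val}(Q)\ge\frac{z_a}{512(a+5)2^{a/2}}. \tag{6}$$

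Summing over the classes gives

$$
w(x)\le\left(K+1+\frac{512\sqrt L\,(\log L+5)}{1-2^{-1/2}}\right)w(M).
$$

Since $512/(1-2^{-1/2})<1749$, the theorem follows. □

**Corollary 1.** *The maximum number of transplants can be approximated within a factor $K+O(\sqrt L\log L)$ in expected time $2^{O(L)}n^{O(1)}$. The constants do not depend on $K$ or $L$.*

**Proof.** We may assume $K,L\le n$. By Theorem 1, it suffices to solve (1). The ellipsoid method finds an optimal solution of polynomial support using polynomially many calls to a separation routine for the dual (Grötschel et al. 1988). Given dual values $\delta_v\ge0$, this routine must find a member $c\in C(K,L)$ with $\sum_{v\in c}(1-\delta_v)>0$, if there is one.

For cycles we follow Glorie et al. (2014). Dynamic programming finds a closed walk of maximum weight with at most $K$ arcs. If its weight is positive, then so is the weight of one of the simple cycles into which it decomposes.

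For chains we use color coding (Alon et al. 1995), as do Pansart et al. (2022). In time $2^{O(L)}n^{O(1)}$ one can construct a list of colorings of $N$ with $L$ colors such that every set of at most $L$ nodes receives distinct colors in one of them. For each coloring, dynamic programming over the last node and the set of used colors finds a heaviest chain whose nodes have distinct colors. □

A running time polynomial in both $n$ and $L$ should not be expected. The longest path in a directed graph on $r$ nodes is NP-hard to approximate within $r^{1-\varepsilon}$ for every $\varepsilon>0$ (Björklund et al. 2004). Up to a constant factor, this is a clearing problem with $K=3$ and $L=2r+2$: subdivide every arc once, and add one unspecified donor with arcs to all other nodes.

## 4. Worst-Case Instances

In Lemma 2, nodes are lost when they end up on cycles without a return edge. We now construct graphs in which every exchange suffers a loss of this kind.

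### 4.1. Construction

Let $d\ge1$ and $m=2^d$. We define gadgets $G_0,\dots,G_d$. The gadget $G_i$ is a drawing, in a rectangle, of $2^i$ simple directed curves called *lanes*, which run from the left side to the right side. Lanes meet only in proper crossings, and no three share a point. Every crossing is a node. Arcs join consecutive nodes along each lane.

The gadget $G_0$ is a single lane that carries $m^2$ nodes. We call these nodes a *block*.

To construct $G_i$ for $i\ge1$, start with the two polygonal curves

$$
\begin{aligned}
P&:\ (0,3)\to(2,3)\to(2,1)\to(3,1)\to(3,3)\to(8,3)\to(8,1)\to(10,1),\\
R&:\ (0,4)\to(9,4)\to(9,2)\to(1,2)\to(1,0)\to(10,0)
\end{aligned}
$$

in the rectangle $[0,10]\times[-1,5]$. They cross at $(2,2)$, $(3,2)$, and $(8,2)$. Replace each curve by $2^{i-1}$ parallel lanes within a band of width $1/5$ around it.

Next, consider the parts of the bands that have first coordinate between 5 and 6. Replace the part of the $P$-band at height 3 by a scaled copy $G^+$ of $G_{i-1}$. Replace the part of the $R$-band at height 2 by a scaled copy $G^-$ of $G_{i-1}$, rotated by $180^\circ$. Join the lanes in order, without new crossings. Figure 1 shows the result.

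**Figure 1. The Gadget $G_i$**

```
 R >-----------------------------------------+
                                             |
 P >--------+    +------>[ G+ ]>-------+     |
            |    |                     |     |
       +----x----x------<[ G- ]<-------x-----+
       |    |    |                     |
       |    +----+                     +----------> P
       |
       +------------------------------------------> R
```

*Note.* Each line is a band of $2^{i-1}$ lanes. At each x, every lane of one band crosses every lane of the other.

By induction, each lane of $G_i$ contains exactly one block, and any two lanes cross exactly three times.

Finally, place $h=dm$ copies of $G_d$ side by side and join their lanes in order. All nodes constructed so far are pairs. Add an unspecified donor at the start of each of the $m$ resulting lanes, and call the graph $D_d$. It is planar, and its in- and out-degrees are at most two.

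### 4.2. The Gap for Long Chains

Fix a packing in $D_d$. Since every crossing is a node, its chains are drawn as disjoint simple curves.

**Lemma 6.** *Consider a copy of $G_i$ with $i\ge1$ in which no chain ends. Then the packing does not use nodes of both $G^+$ and $G^-$.*

**Proof.** Use the coordinates of this copy. Let $\Delta=[2.5,8.5]\times[1.5,3.5]$, and let $o=(5.5,2.5)$ be its center. Draw two curves from $o$ to the boundary of $\Delta$:

$$
\eta^+:\ o\to(4.5,2.5)\to p^+=(4.5,3.5),\qquad
\eta^-:\ o\to(6.5,2.5)\to p^-=(6.5,1.5).
$$

The curve $\eta^+$ crosses the $P$-band just before $G^+$, and $\eta^-$ crosses the $R$-band just before $G^-$. They meet nothing else in the drawing. Each band enters and leaves $\Delta$ once. In clockwise order, the boundary of $\Delta$ contains

$$P_{\rm in},\quad R_{\rm out},\quad p^+,\quad R_{\rm in},\quad P_{\rm out},\quad p^-. \tag{7}$$

No chain starts or ends in $\Delta$. The chains therefore intersect $\Delta$ in disjoint simple curves, each running from an entry to an exit. By the Jordan curve theorem, each of these curves divides $\Delta$ into a left side and a right side. Its left side contains the part of the boundary that runs clockwise from its start to its end.

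Suppose that both $G^+$ and $G^-$ are used. Then one of these curves, $\alpha$, crosses $\eta^+$, and one of them, $\beta$, crosses $\eta^-$.

As we follow $\eta^+$ from $o$ to $p^+$, every lane that we meet is crossed from its right to its left. Successive crossings of $\alpha$ would have to alternate in direction, so there is exactly one. Thus $o$ is on the right of $\alpha$, and $p^+$ is on its left. By (7), the only entry and exit that put $p^+$ on the left are $P_{\rm in}$ and $P_{\rm out}$. Hence $\alpha$ runs from $P_{\rm in}$ to $P_{\rm out}$.

In the same way, $o$ is on the right of $\beta$, and $p^-$ is on its left. By (7), $\beta$ runs from $R_{\rm in}$ to $R_{\rm out}$. In particular, $\alpha$ and $\beta$ are distinct and hence disjoint.

By (7), each of the two curves has its ends on the left of the other, so it lies entirely on that side. The union of $\alpha$ and its right side is therefore a connected set that avoids $\beta$. It contains $\alpha$, so it lies on the left of $\beta$. But it also contains $o$, which is on the right of $\beta$. This is a contradiction. □

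**Lemma 7.** *If $j$ chains end in a copy of $G_i$, then the packing meets at most $1+ij$ blocks of that copy.*

**Proof.** We use induction on $i$. The case $i=0$ is immediate. If $i\ge1$ and $j=0$, then by Lemma 6 at most one of $G^+$ and $G^-$ is used, so at most one block is met. If $j\ge1$, applying the induction hypothesis to both gives at most $2+(i-1)j\le1+ij$ blocks. □

**Theorem 2.** *Let $m=2^d$ with $d\ge1$, and suppose that $K\le m^2$ and $L\ge2dm^3$. The graph $D_d$ has at most $2dm^4$ nodes. It has a half-integral fractional exchange with at least $m/7$ times as many transplants as any exchange.*

**Proof.** Each of the $m$ lanes is a chain with

$$1+h\bigl(m^2+3(m-1)\bigr)\le2hm^2=2dm^3$$

nodes. This gives the bound on the size of $D_d$ and shows that every lane belongs to $C(K,L)$. Each node lies on at most two lanes. Giving every lane the $x$-value $1/2$ thus defines a fractional exchange with at least $hm^3/2$ transplants.

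Now consider an exchange. It has at most $m$ chains. Summing Lemma 7 over the $h$ copies of $G_d$ shows that these chains meet at most $h+dm=2h$ blocks. A cycle through a block node contains the whole block and at least one more node, so it exceeds the cap $K$. The exchange therefore covers at most $2hm^2$ block nodes.

The remaining nodes of $D_d$ are the crossings and the unspecified donors. There are

$$3h\binom m2+m\le\tfrac32hm^2$$

of them. Hence the exchange has at most $\tfrac72hm^2$ transplants. □

### 4.3. Cycles and Patient Weights

The next result shows that Theorem 1 needs both its linear term in $K$ and a restriction on the values of chains. The examples are variations on the crossing constructions of Garg et al. (1997) and Baier et al. (2010).

**Theorem 3.** *(i) For all $K$ and $L$, we have $\gamma(K,L)\ge K/2$.*

*(ii) For every $L\ge3$, there is an acyclic kidney exchange graph with a set of priority pairs such that the integrality gap for the number of priority pairs covered is at least $(L-1)/4$.*

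**Proof.** For an integer $r\ge2$, we define a network with $r$ layers. In layer $j$, partition the positions $1,\dots,r$ into *cells*. These are the sets $\{i,i+1\}$ with $1\le i<r$ and $i\equiv j\pmod 2$, together with the singletons $\{1\}$ and $\{r\}$ where needed. Each cell is a node. For each position $i$ and each $j<r$, add an arc from the cell containing $i$ in layer $j$ to the cell containing $i$ in layer $j+1$. Since cells are intervals, disjoint paths through all layers appear in the same order in every layer.

Lane $i$ enters layer 1 at position $i$ and switches position in each two-element cell. It moves upward if $i$ is odd and downward if $i$ is even. On reaching the boundary, it passes through one singleton and then moves back. It leaves layer $r$ at position $r+1-i$. Each node lies on at most two lanes.

(i) Take $r=K$ and let all nodes be pairs. For each $i$, add an arc from the cell containing $i$ in the last layer to the cell containing $r+1-i$ in the first. Every lane closes into a cycle of $K$ nodes. Giving each lane the $x$-value $1/2$ yields $K^2/2$ transplants.

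Every cycle with at most $K$ nodes visits each layer once. Two disjoint such cycles would keep their order through the layers and reverse it on the added arcs, which is impossible. An exchange thus has at most $K$ transplants.

(ii) Take $r=L-1$. At each position, attach an unspecified donor before the first layer and a priority pair after the last. Remove each singleton cell, joining its unique predecessor to its unique successor. Every lane is now a chain of $r+1=L$ nodes, so the fractional optimum is at least $r/2$.

A chain that reaches a priority pair within the cap must bypass a singleton. Disjoint chains that reach priority pairs correspond to disjoint paths through the original network. Only the lowest of these paths can visit a singleton $\{1\}$, and only the highest can visit a singleton $\{r\}$. An exchange therefore covers at most two priority pairs. □

We can now combine the upper and lower bounds.

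**Corollary 2.** *There is an absolute constant $\kappa>0$ such that, for all $K,L\ge2$,*

$$
\kappa\left(K+\Bigl(\frac{L}{\log L}\Bigr)^{1/3}\right)\le\gamma(K,L)\le K+1750\sqrt L\,(\log L+5).
$$

*In particular, $\gamma(K,L)=\Theta(K)$ when $L\le(K/\log K)^2$.*

**Proof.** The upper bound is Theorem 1. For $L<16$, the lower bound follows from Theorem 3(i). Otherwise, take the largest $d$ with $2d8^d\le L$, so that $m=2^d=\Omega((L/\log L)^{1/3})$. If $K\le m^2$, then Theorem 2 gives $\gamma(K,L)\ge m/7$. If $K>m^2$, then Theorem 3(i) gives the same bound. In both cases $\gamma(K,L)\ge\max\{K/2,m/7\}$. □

Some programs impose no chain cap, which amounts to taking $L=n$.

**Corollary 3.** *For fixed $K$ and uncapped chains, the largest integrality gap for the number of transplants on graphs with $n$ nodes is $\Omega((n/\log n)^{1/4})$ and $O((n\log^2n)^{1/3})$.*

**Proof.** For the lower bound, take the largest $d$ with $2d16^d\le n$. Add isolated pairs to $D_d$ and apply Theorem 2.

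For the upper bound, return to the proof of Theorem 1. By (1), we have $k_a2^a\le n$. By (5), a single chain of class $a$ therefore has value at least $z_a2^a/(2n)$. Taking the better of this chain and the exchange in (6) bounds the gap by

$$K+1+\sum_{a\le\log n}\min\bigl\{512(a+5)2^{a/2},\ 2n2^{-a}\bigr\}.$$

Splitting the sum at $2^a=(n/\log n)^{2/3}$ gives the result. □

## 5. Conclusions

We have shown that long chains weaken the cycle formulation by a polynomial factor in the worst case, but by much less than long cycles do. For the number of transplants, the integrality gap grows linearly in the cycle cap. For a fixed cycle cap, its growth in the chain cap lies between $L^{1/3}$ and $L^{1/2}$, up to logarithmic factors. The upper bound is constructive and gives an approximation ratio that cannot be obtained from general set packing unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The lower bound holds with exact pricing and extends to every relaxation that is no tighter than the cycle formulation.

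Two questions remain open. The first is the exact exponent of the gap. The second is whether a stronger relaxation gives a ratio that is subpolynomial in $L$, in polynomial time for fixed caps. Theorem 2 shows that such a guarantee cannot be proved against the bound that branch-and-price computes at its root.

## References

Abraham DJ, Blum A, Sandholm T (2007) Clearing algorithms for barter exchange markets: Enabling nationwide kidney exchanges. *Proc. 8th ACM Conf. Electronic Commerce*, 295–304.

Alon N, Yuster R, Zwick U (1995) Color-coding. *J. ACM* 42(4):844–856.

Baier G, Erlebach T, Hall A, Köhler E, Kolman P, Pangrác O, Schilling H, Skutella M (2010) Length-bounded cuts and flows. *ACM Trans. Algorithms* 7(1):4.

Berman P (2000) A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs. *Proc. Scandinavian Workshop on Algorithm Theory*, 214–219.

Biró P, Manlove DF, Rizzi R (2009) Maximum weight cycle packing in directed graphs, with application to kidney exchange programs. *Discrete Math. Algorithms Appl.* 1(4):499–517.

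Björklund A, Husfeldt T, Khanna S (2004) Approximating longest directed paths and cycles. *Proc. ICALP*, 222–233.

Chan YH, Lau LC (2012) On linear and semidefinite programming relaxations for hypergraph matching. *Math. Programming* 135:123–148.

Dickerson JP, Manlove DF, Plaut B, Sandholm T, Trimble J (2016) Position-indexed formulations for kidney exchange. *Proc. ACM Conf. Economics and Computation*. arXiv:1606.01623.

Dickerson JP, Procaccia AD, Sandholm T (2019) Failure-aware kidney exchange. *Management Sci.* 65(4):1768–1791.

Füredi Z, Kahn J, Seymour PD (1993) On the fractional matching polytope of a hypergraph. *Combinatorica* 13(2):167–180.

Garg N, Vazirani VV, Yannakakis M (1997) Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica* 18(1):3–20.

Glorie KM, van de Klundert JJ, Wagelmans APM (2014) Kidney exchange with long chains: An efficient pricing algorithm for clearing barter exchanges with branch-and-price. *Manufacturing Service Oper. Management* 16(4):498–512.

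Gong M, Edgar B, Fan J, Lin G, Miyano E (2022) Approximation algorithms for covering vertices by long paths. arXiv:2208.03294.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin).

Kakimura N, Kawarabayashi K (2012) Packing directed circuits through prescribed vertices bounded fractionally. *SIAM J. Discrete Math.* 26(3):1121–1133.

König D (1916) Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. *Math. Ann.* 77:453–465.

Lee E, Svensson O, Thiery T (2024) Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. arXiv:2409.17831.

Luo S, Tang P, Wu C, Zeng J (2016) Approximation of barter exchanges with cycle length constraints. arXiv:1605.08863.

Maiti A, Dey P (2021) Parameterized algorithms for kidney exchange. arXiv:2112.10250.

Neuwohner M (2023) Passing the limits of pure local search for weighted $k$-set packing. *Proc. ACM-SIAM Sympos. Discrete Algorithms*.

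Pansart L, Cambazard H, Catusse N (2022) Dealing with elementary paths in the kidney exchange problem. arXiv:2201.08446.

Plaut B, Dickerson JP, Sandholm T (2016a) Fast optimal clearing of capped-chain barter exchanges. *Proc. AAAI Conf. Artificial Intelligence*.

Plaut B, Dickerson JP, Sandholm T (2016b) Hardness of the pricing problem for chains in barter exchanges. arXiv:1606.00117.

Raghavan P, Thompson CD (1987) Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7(4):365–374.

Riascos-Álvarez LC, Bodur M, Aleman DM (2020) A branch-and-price algorithm enhanced by decision diagrams for the kidney exchange problem. arXiv:2009.13715.
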